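# A short proof of the Avis–Umemoto theorem on linear programming relaxations of max-cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an odd integer $k\ge3$. Avis and Umemoto proved that the $k$-gonal relaxation of max-cut has integrality ratio tending to $1+1/k$ on the random graph $G_{n,p}$ when $np^{k-1}/\log n\to\infty$. We give a short proof that needs only $np^{k-1}\to\infty$. The upper bound on the relaxation comes from symmetry, one clique inequality and the variance of a binomial variable. We also derive their bound for sparse graphs directly, in the stronger known form that the ratio tends to 2 when $np\to\infty$ and $np=n^{o(1)}$. As a supplement we show that, given $np\to\infty$, the ratio tends to $1+1/k$ in probability exactly when $np^{(k+1)/2}\to\infty$.

## 1. Introduction

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. The *max-cut* problem asks for the largest number $opt(G)$ of edges running between a set of vertices and its complement. A cut is described by a vector $x\in\{0,1\}^{\binom n2}$, with $x_{ij}=x_{ji}=1$ when $i$ and $j$ are separated. Maximizing $\sum_{ij\in E}x_{ij}$ over a polytope that contains all these vectors gives an upper bound on $opt(G)$. The quotient of this bound by $opt(G)$ is the *integrality ratio*. The polytopes studied here are defined as follows; see Deza and Laurent [4] for background.

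**Definition 1.1.** For $b\in\mathbb Z^n$ put $s=\sum_i b_i$ and $t=\sum_i|b_i|$. The *$t$-gonal inequality* given by $b$ is

$$\sum_{i<j}b_ib_jx_{ij}\le\lfloor s^2/4\rfloor. \tag{1}$$

The inequalities with $3\le t\le k$ define the polytope $\mathrm{LP}_k$, and $lp_k(G)$ is the maximum of $\sum_{ij\in E}x_{ij}$ over $\mathrm{LP}_k$.

As in [1], $k\ge3$ is a fixed odd integer throughout, and we take $n>k$. In the random graph $G_{n,p}$ each pair is an edge independently with probability $p=p(n)\in(0,1)$. Limits are taken as $n\to\infty$, and limits of random variables are in probability. Poljak and Tuza [10] analysed the case $k=3$, and Avis and Umemoto extended their work to every odd $k$.

**Theorem 1.1** ([1], Theorem 1.3). *If $np^{k-1}/\log n\to\infty$, then $lp_k(G_{n,p})/opt(G_{n,p})\to(k+1)/k$.*

**Theorem 1.2** ([1], Theorem 1.4). *If $np\to\infty$ and $pn^{1-a}\to0$ for every $a>0$, then $lp_k(G_{n,p})/opt(G_{n,p})\ge(k+3)/k-o(1)$ with probability $1-o(1)$.*

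The main work in Theorem 1.1 is the upper bound on $lp_k$. The proof in [1] builds a solution of the dual program by covering the graph with weighted cliques and edges. For this it shows that every edge lies in nearly the same number of $k$-cliques, using tail bounds for all common neighbourhoods and an induction with explicit error terms.

A second route has recently become available. Suppose the $k$-cliques of $G$ can be given nonnegative weights that sum to one over each edge. Then $lp_k(G)\le\frac{k+1}{2k}|E|$. Tran [11] shows that such weights exist with high probability when $p\ge C_kn^{-2/(k+1)}(\log n)^{1/(\binom k2-1)}$, and Joos and Smith [8] independently obtain the same power of $n$. These results are much harder than Theorem 1.1.

Our aim is a short proof of the following statement, which contains Theorem 1.1.

**Theorem 1.3** (Dense Graphs). *Let $k\ge3$ be odd and suppose that $np^{k-1}\to\infty$. Then*

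$$\frac{lp_k(G_{n,p})}{opt(G_{n,p})}\to\frac{k+1}{k}.$$

The proof follows a single coordinate $x_{12}$ of a canonical optimal solution. If we condition on $\{1,\dots,k\}$ being a clique, symmetry forces the mean of $x_{12}$ to be at most $(k+1)/(2k)$. Adding one vertex to the conditioned clique merely reweights this mean by a binomial variable, and so hardly changes it. Hence almost the same bound holds when we condition only on $12$ being an edge. We construct no dual solution, do not count the $k$-cliques on an edge, and need no estimate that holds for all edges at once.

The use of clique inequalities, and the growth of a clique through common neighbours, are taken from [1, 10]. The reweighting is the standard device of size-biasing, see for example [2]. Our contribution is to apply it to the optimal solution itself. A different way of averaging local inequalities, along trees, was used by O'Donnell and Schramm [9] for the Sherali–Adams hierarchy.

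So that both theorems of [1] are covered, we also prove a statement that contains Theorem 1.2.

**Theorem 1.4** (Sparse Graphs). *Let $k\ge3$ be odd. Suppose that $np\to\infty$ and $pn^{1-a}\to0$ for every $a>0$. Then*

$$\frac{lp_k(G_{n,p})}{opt(G_{n,p})}\to2.$$

The value 2 is not new. Fernandez de la Vega and Kenyon-Mathieu [5] obtained it, on graphs of large girth, for any fixed level of the Sherali–Adams hierarchy. Charikar, Makarychev and Makarychev [3] extended this to polynomially many levels. We use their idea of randomly labelling a forest, with correlations that alternate in sign and decay with distance. For the inequalities (1) the verification takes only a few lines.

Section 2 contains two elementary lemmas. Sections 3 and 4 prove Theorems 1.4 and 1.3 and are independent of each other. Section 5, which neither proof needs, establishes the following supplement. We have not seen it in the literature.

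**Theorem 1.5.** *Let $k\ge3$ be odd and suppose that $np\to\infty$. Then $lp_k(G_{n,p})/opt(G_{n,p})\to(k+1)/k$ if and only if $np^{(k+1)/2}\to\infty$.*

## 2. Preliminary results

We write

$$\alpha=\frac{k+1}{2k},\qquad m=p\binom n2 .$$

The 3-gonal inequalities include $x_{ij}+x_{il}+x_{jl}\le2$ and $x_{ij}-x_{il}-x_{jl}\le0$ for all distinct $i,j,l$. Adding them in pairs shows that $0\le x_{ij}\le1$ on $\mathrm{LP}_k$. When $b$ is the incidence vector of a $k$-set $T$, inequality (1) is the *clique inequality*

$$\sum_{\{i,j\}\subseteq T}x_{ij}\le\frac{k^2-1}{4}=\alpha\binom k2. \tag{2}$$

To check feasibility we use the usual matrix form of (1). Let $Y$ be the symmetric matrix with $Y_{ii}=1$ and $Y_{ij}=1-2x_{ij}$. Then $b^TYb=s^2-4\sum_{i<j}b_ib_jx_{ij}$, so (1) is equivalent to

$$b^TYb\ge\pi(b), \tag{3}$$

where $\pi(b)$ is 1 if $s$ is odd and 0 if $s$ is even. The next lemma appears in the proof of Proposition 2.1 of [1]. We verify it directly.

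**Lemma 2.1.** *The vector $(\alpha,\dots,\alpha)$ lies in $\mathrm{LP}_k$. Hence $lp_k(G)\ge\alpha|E|$ for every graph $G$.*

*Proof.* Every off-diagonal entry of $Y$ equals $-1/k$. We have $\sum_ib_i^2\ge t$ by integrality, and $|s|\le t$. So for $3\le t\le k$,

$$k\,b^TYb=(k+1)\sum_ib_i^2-s^2\ \ge\ (k+1)t-t^2=k+(t-1)(k-t)\ \ge\ k. \tag{4}$$

This gives (3). □

The second lemma is also well known, see Van Ngoc and Tuza [12]. It uses Chernoff's inequality in this form [7, Chapter 2]: if $X$ is binomial with mean at most $\lambda$ and $0<\epsilon\le1$, then $\Pr[X\ge(1+\epsilon)\lambda]\le e^{-\epsilon^2\lambda/3}$.

**Lemma 2.2.** *If $np\to\infty$, then $G_{n,p}$ satisfies $|E|/m\to1$ and $opt(G_{n,p})/m\to1/2$.*

*Proof.* The variable $|E|$ has mean $m\to\infty$ and variance at most $m$, which gives the first limit. A uniformly random cut contains half of the edges on average, so $opt\ge|E|/2$.

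The size of any fixed cut is binomial with mean at most $\lambda=pn^2/4=(\frac12+o(1))m$. For fixed $0<\epsilon\le1$, the probability that some cut has at least $(1+\epsilon)\lambda$ edges is therefore at most $2^ne^{-\epsilon^2pn^2/12}\to0$. □

## 3. Sparse graphs

We first show that the relaxation is nearly trivial on graphs without short cycles. The construction follows [3, 5].

**Lemma 3.1.** *Let $0<\rho<1$, and let $L$ be a positive integer with $k^2\rho^L\le1-\rho$. If a graph $H$ on $V$ has no cycle of length at most $k^2L$, then $lp_k(H)\ge\rho|E(H)|$.*

*Proof.* For a graph $F$ on $V$ with distance function $d_F$, let $M^F$ be the matrix with entries $(-\rho)^{d_F(u,v)}$, read as zero for vertices in different components. Let $x$ be the vector with matrix

$$Y=(1-\rho)I+\rho M^H.$$

On each edge of $H$ we have $x_{uv}=(1+\rho^2)/2\ge\rho$. It remains to check (3).

Fix $b$ with $3\le t\le k$. For each pair of vertices in the support of $b$ at distance at most $L$, choose a shortest path joining them. The edges of these paths form a subgraph $F$ of $H$ with at most $k^2L$ edges, so $F$ is a forest.

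Assign random signs $\sigma_v=\pm1$ as follows, making all choices independently. One root in each component of $F$ receives a uniform sign, and the sign changes across each edge of $F$ with probability $(1+\rho)/2$. Then $\mathbb E[\sigma_u\sigma_v]=M^F_{uv}$. The integer $\sum_vb_v\sigma_v$ has the same parity as $s$, so

$$b^TM^Fb=\mathbb E\Big[\Big(\sum_vb_v\sigma_v\Big)^2\Big]\ge\pi(b).$$

For $u,v$ in the support of $b$, the distances $d_F(u,v)$ and $d_H(u,v)$ either agree or both exceed $L$. Hence $|b^TM^Hb-b^TM^Fb|\le2k^2\rho^L\le2(1-\rho)$. Since $\sum_ib_i^2\ge t\ge3$, we obtain

$$b^TYb\ge3(1-\rho)+\rho\,\pi(b)-2(1-\rho)\ge\pi(b).\qquad\square$$

*Proof of Theorem 1.4.* Fix $\rho$ and $L$ as in Lemma 3.1 and put $g=k^2L$. The expected number of cycles of length at most $g$ in $G_{n,p}$ is at most $\sum_{l=3}^g(np)^l$. This is $o(n)$, by the hypothesis with $a=1/g$. So with probability $1-o(1)$ we can destroy all such cycles by deleting at most $n$ edges. If $H$ is the remaining graph, then

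$$|E|\ge lp_k(G_{n,p})\ge lp_k(H)\ge\rho(|E|-n).$$

Here $n=o(m)$, and $\rho$ may be taken arbitrarily close to 1. Lemma 2.2 completes the proof. □

## 4. Dense graphs

Since the lower bound of Lemma 2.1 holds for every graph, it is enough to match it in expectation.

**Lemma 4.1.** *For odd $k\ge3$, $n>k$ and $0<p<1$,*

$$\mathbb E[lp_k(G_{n,p})]\le\left(\alpha+\frac{k-2}{\sqrt{(n-k)p^{k-1}}}\right)m.$$

*Proof.* For each graph $G$ on $V$, let $x(G)$ be the optimal solution of least Euclidean norm. It exists and is unique, because the optimal solutions form a nonempty compact convex set. Since $\mathrm{LP}_k$ is invariant under permutations of $V$, uniqueness implies that relabelling $G$ relabels $x(G)$ in the same way.

Put $x=x(G_{n,p})$. For $2\le j\le k$, let $A_j$ be the event that $\{1,\dots,j\}$ is a clique, and set

$$a_j=\mathbb E[x_{12}\mid A_j].$$

By symmetry each pair of vertices contributes $pa_2$ to the expected objective value. Also by symmetry, given $A_k$ each pair in $\{1,\dots,k\}$ has mean $a_k$. Taking the conditional expectation of (2) for this set, we have

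$$\mathbb E[lp_k(G_{n,p})]=ma_2\qquad\text{and}\qquad a_k\le\alpha. \tag{5}$$

We now compare $a_j$ with $a_{j+1}$, for $2\le j<k$. Let $D$ be the number of vertices $v>j$ adjacent to all of $1,\dots,j$. Given $A_j$, each $v>j$ has this property independently with probability $p^j$. So $D$ is binomial, with mean $\mu_j=(n-j)p^j$ and variance at most $\mu_j$.

If we condition on $A_j$ and on a particular $v$ having the property, then $x_{12}$ has mean $a_{j+1}$, as we see by exchanging the labels $v$ and $j+1$. Summing over $v$ gives

$$\mathbb E[x_{12}D\mid A_j]=\mu_ja_{j+1}. \tag{6}$$

Since $0\le x_{12}\le1$, the Cauchy–Schwarz inequality yields

$$a_j-a_{j+1}=\mathbb E\Big[x_{12}\Big(1-\frac D{\mu_j}\Big)\Bigm|A_j\Big]\le\frac{\sqrt{\operatorname{Var}(D\mid A_j)}}{\mu_j}\le\frac1{\sqrt{\mu_j}}\le\frac1{\sqrt{(n-k)p^{k-1}}}.$$

Add these inequalities for $j=2,\dots,k-1$ and apply (5). □

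*Proof of Theorem 1.3.* Let

$$Z=lp_k(G_{n,p})-\alpha|E|.$$

Then $Z\ge0$ by Lemma 2.1, and $\mathbb E[Z]=o(m)$ by Lemma 4.1. Markov's inequality gives $Z/m\to0$. As $np\ge np^{k-1}\to\infty$, Lemma 2.2 applies, and

$$\frac{lp_k(G_{n,p})}{opt(G_{n,p})}=\frac{\alpha|E|/m+Z/m}{opt(G_{n,p})/m}\to2\alpha=\frac{k+1}{k}.\qquad\square$$

Avis and Umemoto point out that their theorem remains true if one keeps only the triangle inequalities and the clique inequalities (2). Our proof covers this version unchanged. It applies to any permutation-invariant polytope in $[0,1]^{\binom n2}$ that contains $(\alpha,\dots,\alpha)$ and satisfies (2).

## 5. The range of edge probabilities

For Theorem 1.5 we keep the notation of Section 4, but add the vertices $3,\dots,k$ to the clique in one step. Let $N$ be the number of $k$-cliques containing both 1 and 2, and put

$$q=p^{\binom k2-1},\qquad \mu=\mathbb E[N\mid A_2]=\binom{n-2}{k-2}q\le\big(np^{(k+1)/2}\big)^{k-2}.$$

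We use the standard second moment calculation for subgraph counts, see [7, Chapter 3]. We also use Harris's inequality [6]: for decreasing events determined by independent edges, the probability that all occur is at least the product of their probabilities.

*Proof of Theorem 1.5.* By Lemma 2.2, the ratio tends to $(k+1)/k$ if and only if $Z/m\to0$.

*Case 1: $np^{(k+1)/2}\to\infty$.* Both $x_{12}$ and $N$ are unchanged by relabellings that fix 1 and 2. Summing over the $k$-sets that contain 1 and 2, as in (6), gives

$$\mathbb E[x_{12}N\mid A_2]=\mu a_k,\qquad \mathbb E[N^2\mid A_2]=\mu\,\mathbb E[N\mid A_k].$$

Classify these $k$-sets by the number $i$ of their vertices in $\{3,\dots,k\}$. Then

$$\frac{\mathbb E[N\mid A_k]}{\mu}=\sum_{i=0}^{k-2}\frac{\binom{k-2}{i}\binom{n-k}{k-2-i}}{\binom{n-2}{k-2}}\,p^{-i(i+3)/2}\le1+\sum_{i=1}^{k-2}O\Big(\big(np^{(i+3)/2}\big)^{-i}\Big)=1+o(1),$$

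because $i+3\le k+1$. Hence

$$a_2-a_k=\mathbb E[x_{12}(1-N/\mu)\mid A_2]\le\sqrt{\operatorname{Var}(N/\mu\mid A_2)}=o(1).$$

By (5) we get $\mathbb E[Z]=o(m)$, and so $Z/m\to0$.

*Case 2: $np^{(k+1)/2}$ is bounded along a subsequence.* Let $B$ be the set of edges that lie in no $k$-clique, and let $\epsilon=1/(2k^5)$. Starting from $(\alpha,\dots,\alpha)$, add $\epsilon$ on each edge of $B$ and subtract $k^2\epsilon$ on each non-edge. We claim that the new vector lies in $\mathrm{LP}_k$.

The left side of (4) is an integer, and it equals $k$ only when $b$ or $-b$ is the incidence vector of a $k$-set. For every other $b$ with $3\le t\le k$, the constant vector therefore has $b^TYb\ge1+1/k$. Our change alters $b^TYb$ by at most $2k^4\epsilon=1/k$, so (3) still holds.

It remains to check (2). If $T$ is a clique, none of its coordinates has changed. Otherwise $T$ contains a non-edge, and the loss of $k^2\epsilon$ there exceeds the total gain, which is at most $\binom k2\epsilon$. This proves the claim, and so $Z\ge\epsilon|B|$.

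Along the subsequence $q\to0$ and $\mu$ is bounded. For large $n$ in it, Harris's inequality gives

$$\mathbb E[Z/m]\ge\epsilon\Pr[N=0\mid A_2]\ge\epsilon(1-q)^{\binom{n-2}{k-2}}\ge\epsilon e^{-2\mu},$$

which is bounded away from zero. On the other hand $0\le Z\le|E|$, so $\mathbb E[(Z/m)^2]\le1+1/m$ is bounded. Convergence of $Z/m$ to zero in probability would thus force $\mathbb E[Z/m]\to0$. Hence $Z/m$ does not tend to zero. □

## References

[1] Avis, D., Umemoto, J.: Stronger linear programming relaxations of max-cut. Math. Program., Ser. B **97**, 451–469 (2003)

[2] Barbour, A.D., Holst, L., Janson, S.: Poisson Approximation. Oxford University Press, 1992

[3] Charikar, M., Makarychev, K., Makarychev, Y.: Integrality gaps for Sherali–Adams relaxations. Proc. 41st ACM STOC, 2009, pp. 283–292

[4] Deza, M., Laurent, M.: Geometry of Cuts and Metrics. Springer, 1997

[5] Fernandez de la Vega, W., Kenyon-Mathieu, C.: Linear programming relaxations of maxcut. Proc. 18th ACM-SIAM SODA, 2007, pp. 53–61

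[6] Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. **56**, 13–20 (1960)

[7] Janson, S., Łuczak, T., Ruciński, A.: Random Graphs. Wiley, 2000

[8] Joos, F., Smith, Z.: Fractional clique decompositions in random hypergraphs. arXiv:2609.29943 (2026)

[9] O'Donnell, R., Schramm, T.: Sherali–Adams strikes back. Theory of Computing **17**(9), 1–30 (2021)

[10] Poljak, S., Tuza, Zs.: The expected relative error of the polyhedral approximation of the max-cut problem. Oper. Res. Lett. **16**, 191–198 (1994)

[11] Tran, T.: The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling. arXiv:2610.00924 (2026)

[12] Van Ngoc, N., Tuza, Zs.: Linear-time approximations of the max-cut problem. Colloq. Math. Soc. János Bolyai **60**, North-Holland, 1992, pp. 569–581
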